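# The Kernel Ridge Discount Curve for Level-Coupon Bonds—an Exact Solution at Near-Optimal Arithmetic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel ridge estimator of Filipović, Pelger, and Ye recovers the discount curve from $M$ securities with $N$ cash flow dates by a closed form that costs $O(M^3+MN^2)$ operations. We derive a new closed form for the same estimator, valid for all five of their kernels and all finite pricing weights. For level-coupon bonds with a common coupon period and at most $n$ remaining payments, its only dense linear system has dimension at most $8n$. After sorting, it delivers all $N$ discount factors in $O(Mn\log 2n)$ operations of exact arithmetic. In the worst case this cost is optimal up to the logarithm, and the dimension is optimal up to a constant among formulas of this type. The likelihood, the posterior variances of all prices and all leave-one-out errors add only $O(n^3)$ to the bound.

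**Keywords:** yield curve estimation, coupon bonds, kernel ridge regression, semiseparable matrices, arithmetic complexity

**JEL classification:** C14, C63, E43, G12

## 1 Introduction

A discount curve is rarely estimated only once. It is refitted for every trading day, every market and every parameter value tried in cross-validation. Filipović, Pelger, and Ye (2023), henceforth FPY, estimate it by balancing pricing errors against smoothness. Their main result, Theorem 2, solves this problem in closed form as a kernel ridge (KR) regression. The formula involves a dense system with one equation per security, and they put its cost at $O(M^3+MN^2)$ for $M$ securities and $N$ cash flow dates. Later extensions keep a system of this size (Camenzind and Filipović, 2026; Celary, Eksi-Altay, Filipović, and Krühner, 2026).

We replace this formula by one whose dense system depends on the payment calendar and need not grow with the market. Suppose the bonds pay level coupons with a common period, at most $n$ times each, and have finite pricing weights. After sorting, we compute the KR curve in $O(Mn\log 2n)$ arithmetic operations. No approximation is involved, and the bound is uniform in the maturities, coupon rates, weights and smoothness parameters.

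Our approach has two steps. First, we order the bonds by their next coupon date. In this order, the covariance matrix of the prices is a triangular matrix plus a matrix of rank $O(n)$. Second, we show that the triangular part, although dense, allows forward substitution at a cost of $O(\log 2n)$ per bond. A total of $O(n)$ such passes then gives the exact solution.

The related literature has two strands. The first treats direct observations of a curve, which here means zero-coupon bonds. Linear-time methods go back to Reinsch (1967). Modern versions use the semiseparable structure of the kernel (Foreman-Mackey et al., 2017; Andersen and Chen, 2020; Paltorp et al., 2026). The second strand covers richer structures. Rubenzahl et al. (2026) handle integrated and overlapping measurements by enlarging the state of a Kalman filter. Langrené, Warin, and Gruet (2025) use sums over orthants to multiply quickly by multivariate Matérn matrices within an iterative solver. Pernet and Storjohann (2018) speed up rank-structured arithmetic by fast matrix multiplication.

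We know of no earlier near-linear exact bound for coupon bonds. The table compares exact methods when $n\le M$ and $N$ is of order $Mn$.

| Method | Operations |
|---|---|
| Closed form of FPY | $O(M^3n^2)$ |
| Conjugate gradients run to termination, with semiseparable kernel products | $O(M^2n)$ |
| Semiseparable Cholesky factorization, given our first step | $O(Mn^2)$ |
| **Theorem 2 below** | $O(Mn\log 2n)$ |
| Size of the output | $\Theta(Mn)$ |

Fast matrix multiplication with exponent $\theta$ leads to rank-structured algorithms that scale as $Mn^{\theta-1}$, up to logarithms. They would match our bound only if $\theta=2$.

Several of our tools are classical. Cutting time into periods and stacking them is the lifting device of sampled-data control (Yamamoto, 1994). Writing a semiseparable operator as triangular plus finite rank is standard for integral equations (see Gesztesy and Makarov, 2003), and it is close to the marching method of Bank and Rose (1977). We also use partial-sum trees (Fenwick, 1994) and the finite termination of conjugate gradients (Hestenes and Stiefel, 1952). What is new is the structure of the coupon bond problem that lets these tools work together, and the resulting bounds.

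In summary, we make four contributions. First, we give a reduced closed form for arbitrary cash flows and finite weights, with a cost bound that never exceeds the original one. Second, we prove the near-linear bound for level coupons. Third, we treat exact pricing, the Bayesian quantities and cross-validation. Fourth, we prove worst-case lower bounds. Section 2 states the solution, Section 3 discusses optimality and limitations, and Section 4 concludes. All proofs are in the appendix.

## 2 Computing the Discount Curve

We recall the KR estimator and solve for it with general cash flows. We then turn to level coupons, exact pricing and inference.

### 2.1 Estimation Problem

Let $P\in\mathbb R^M$ be the observed prices and $C$ the $M\times N$ matrix of cash flows at dates $0<x_1<\dots<x_N$. Fix $\lambda>0$, $\alpha\ge0$ and $\delta\in[0,1]$ with $(\alpha,\delta)\ne(0,0)$. Unless stated otherwise, the weights satisfy $0<\omega_i<\infty$. The KR estimator minimizes

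$$\sum_{i=1}^M\omega_i\Big(P_i-\sum_{j=1}^N C_{ij}g(x_j)\Big)^2+\lambda\int_0^\infty\big(\delta g'(x)^2+(1-\delta)g''(x)^2\big)e^{\alpha x}\,dx \tag{1}$$

over the space $\mathcal G_{\alpha,\delta}$ of FPY, whose curves satisfy $g(0)=1$. Theorem 2 of FPY states that the unique minimizer is

$$\hat g(x)=1+\sum_{j=1}^N k(x,x_j)\beta_j,\qquad \beta=C^\top q,\qquad q=(G+\Lambda)^{-1}(P-C\mathbf 1). \tag{2}$$

Here $G=C\boldsymbol KC^\top$, $\boldsymbol K_{ij}=k(x_i,x_j)$ and $\Lambda=\operatorname{diag}(\lambda/\omega_i)$. The kernel $k$ is continuous, symmetric and positive semidefinite.

Put $\rho=\sqrt{\delta/(1-\delta)}$, $D=\alpha^2+4\rho^2$ and $\ell_{1,2}=(\alpha\mp\sqrt D)/2$. We list the five kernels for $x\le y$, each with a vector $\psi(x)\in\mathbb R^d$, $d\le4$.

(i) $\alpha=0$, $\delta\in(0,1)$, with $\psi(x)=(1,x,e^{\rho x},e^{-\rho x})^\top$:
$$k(x,y)=\frac x\delta+\frac{e^{-\rho(x+y)}-e^{\rho(x-y)}}{2\delta\rho}.$$

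(ii) $\alpha=0$, $\delta=1$, with $\psi(x)=(1,x)^\top$: $\;k(x,y)=x$.

(iii) $\alpha>0$, $\delta=0$, with $\psi(x)=(1,x,e^{-\alpha x},xe^{-\alpha x})^\top$:
$$k(x,y)=\frac{2(1-e^{-\alpha x})}{\alpha^3}-\frac{x(e^{-\alpha x}+e^{-\alpha y})}{\alpha^2}.$$

(iv) $\alpha>0$, $\delta\in(0,1)$, with $\psi(x)=(1,e^{-\alpha x},e^{-\ell_1x},e^{-\ell_2x})^\top$:
$$k(x,y)=-\frac{\alpha(1-e^{-\ell_2x}-e^{-\ell_2y})}{\delta\ell_2^2}+\frac{1-e^{-\alpha x}}{\alpha\delta}+\frac{(\ell_1/\ell_2)^2e^{-\ell_2(x+y)}-e^{-\ell_1x-\ell_2y}}{\delta\sqrt D}.$$

(v) $\alpha>0$, $\delta=1$, with $\psi(x)=(1,e^{-\alpha x})^\top$: $\;k(x,y)=(1-e^{-\alpha x})/\alpha$.

Each formula has the form $\psi(x)^\top B\psi(y)$ for a constant matrix $B$. With $J=B^\top-B$, the symmetry of $k$ gives

$$k(x,y)=\psi(x)^\top\big(B+1_{\{y<x\}}J\big)\psi(y)\qquad\text{for all }x,y\ge0. \tag{3}$$

Moreover, for every $\Delta>0$ there is an explicit matrix $R$ such that

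$$\psi(x+\Delta)=R\,\psi(x). \tag{4}$$

We count real arithmetic operations, comparisons and evaluations of elementary functions at unit cost. All implied constants are absolute. We do not count the initial sorting of the input, which is independent of prices, weights and parameters.

### 2.2 General Solution

Let $Z$ be the number of nonzero cash flows, and assume without loss of generality that $C$ has no zero row or column. List the cash flows chronologically, breaking ties in any way. Cut the list into consecutive *runs* along which the index of the paying security strictly increases, and let $w$ be the number of runs.

We call a representation

$$G=L+UV^\top,\qquad L\text{ strictly lower triangular},\quad U,V\in\mathbb R^{M\times m}, \tag{5}$$

a *splitting of order $m$*.

**Theorem 1 (Reduced KR solution)**
*For every cash flow matrix and every numbering of the securities, $G$ has an explicit splitting of order $m\le4w$. For finite weights and any splitting, the minimizer of (1) is given by (2) with*

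$$q=\big(H-HUS^{-1}V^\top H\big)(P-C\mathbf 1), \tag{6}$$

*where $H=(\Lambda+L)^{-1}$ is lower triangular and the $m\times m$ matrix $S=I+V^\top HU$ is invertible. The coefficients $\beta$ and all values $\hat g(x_1),\dots,\hat g(x_N)$ can be computed exactly in $O(wZ)$ operations.*

Breaking ties by security index gives $w\le N$. Hence $wZ\le MN^2$, and the bound is never worse than that of FPY. For zero-coupon bonds numbered by maturity, $w=1$ and we recover the classical linear cost.

Now suppose that security $i$ pays arbitrary amounts at dates of the form

$$x_{ia}=\varphi_i+(a-1)\Delta,\qquad 1\le a\le n,\qquad \varphi_i\in(0,\Delta]. \tag{7}$$

We call $\varphi_i$ its *offset*. If the securities are numbered by offset, each period forms one run. Thus $w\le n$, and the cost is $O(Mn^2)$. This covers amortizing and step-up bonds. The bound also survives any nondecreasing transformation of the dates, such as moving payments to the next business day, because the list stays chronological.

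### 2.3 Level-Coupon Bonds

In a *level-coupon market*, bond $i$ pays a coupon $c_i$ at the dates (7) with $a\le n_i$, and a principal $f_i$ at the last of them. The amounts $c_i$ and $f_i$ are arbitrary real numbers, so zero-coupon bonds and annuities are included. Let $n=\max_i n_i$, let $p$ be the number of distinct offsets, and put

$$r=\min\{n,p\}.$$

The following is our main result.

**Theorem 2 (Near-linear KR solution)**
*Consider a level-coupon market with finite weights. If the bonds are numbered by offset when $n\le p$, and by maturity otherwise, then $G$ has an explicit splitting of order $m\le8r$. The vector $q$ in (6) can be computed exactly in*

$$O\big(n+Mr\log 2r\big)$$

*operations and $O(n+M)$ memory. The coefficients $\beta$ and all values $\hat g(x_1),\dots,\hat g(x_N)$ take a further $O(M+np)$ operations. In particular, the total cost is $O(Mn\log2n)$.*

If a fixed fraction of the bonds have at least $n/2$ nonzero coupons left, the total is $O(Z\log2n)$. Estimating the curve then costs only a logarithmic factor more than summing the discounted cash flows once. If the bonds share a bounded number of offsets, the cost is $O(M+n)$.

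### 2.4 Exact Pricing

FPY also allow $\omega_i=\infty$, which forces security $i$ to be priced exactly. By their Theorem A.1, formula (2) then holds with $\Lambda_{ii}=0$, provided the principal submatrix of $G$ for these securities is invertible. In that case $G+\Lambda$ is positive definite. However, $\Lambda+L$ is singular, so (6) must be modified.

**Theorem 3 (Exact pricing)**
*Consider a level-coupon market in which $M_1$ weights are infinite and $G+\Lambda$ is invertible. After $O(n)$ operations of preparation, $q$ can be computed exactly in*

*(i) $O(M(r+M_1)\log2r)$ operations;*

*(ii) $O(Mr^2)$ operations, for any $M_1$;*

*(iii) $O(Mr\log2r)$ operations, if $M_1=M$, the offsets are distinct, and $c_i>0$ and $f_i\ge0$ for all $i$.*

Part (iii) gives the smoothest exact fit at the cost of Theorem 2. Part (ii) applies the known semiseparable Cholesky recursion to our splitting.

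### 2.5 Bayesian Perspective and Cross-Validation

In the Gaussian process model of FPY, Theorem 4, the prices have law $\mathcal N(C\mathbf 1,G+\Lambda)$. The fundamental values have posterior covariance

$$\Gamma=G-G(G+\Lambda)^{-1}G.$$

The *leave-one-out error* of a security is its pricing error when it is omitted from (1), with $\lambda$ and the other weights held fixed.

**Theorem 4 (Inference)**
*Assume finite weights, and let $m$ be the order of the splitting in Theorem 1 or 2. Then*

$$\det(G+\Lambda)=\det\Lambda\,\det S.$$

*The log-likelihood, the diagonal of $\Gamma$ and all $M$ leave-one-out errors can be computed within the bound of that theorem plus $O(m^3)$. In a level-coupon market, the posterior variances of $g$ at $M'$ further maturities in $(0,n\Delta]$ take $O((M+M')n\log2n+n^3)$ operations after sorting.*

## 3 Optimality and Limitations

Another numbering of the bonds might seem to offer a smaller system. In the worst case it does not.

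**Theorem 5 (Lower bounds)**
*Fix one of the five kernels and $\Delta>0$. Let $n\ge2$ and $M=nh$, with $h\ge n$ even. There is a level-coupon market of $M$ bonds with unit principals, positive coupons and $r=\max_i n_i=n$ such that:*

*(i) it has $N=M(n+1)/2$ distinct cash flow dates, so listing the fitted discount factors takes at least $Mn/2$ steps;*

*(ii) under every numbering of the bonds, the block of $G$ formed by the first $M/2$ rows and the last $M/2$ columns has rank at least $n/4-4$. Hence every splitting has order at least $n/4-4$.*

Part (i) simply counts the output. It shows that the total cost in Theorem 2 is optimal up to the factor $\log2n$.

Part (ii) shows that the order $8r$ is optimal up to a constant. It also limits linear Gaussian state-space models that absorb one price at a time. In such a model the covariance between past and future prices factors through the state, so the state dimension must reach $n/4-4$. Our method never updates a covariance matrix of that size.

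These results have limits. We do not claim optimality in every market, or for computing $q$ alone. The near-linear bound requires level coupons and equally spaced dates. For a general mixture of finite and infinite weights we prove only Theorem 3(i) and (ii).

Finally, all counts refer to exact arithmetic, as does that of FPY. We give no rounding error analysis or numerical experiments. For the baseline kernel and the numbering by offset, Lemma 3 bounds the growth in the triangular step, independently of $M$ when $\lambda$ is fixed and the weights are normalized.

## 4 Conclusion

The KR estimator does not require a dense system with one equation per bond. With level coupons on a common period and finite weights, a system of dimension $O(n)$ suffices. The whole curve then follows at an arithmetic cost within a logarithm of the worst-case output size. It remains open whether the same cost is attainable for every mixture of exact and inexact prices, or with provable floating-point stability.

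## A Theory

### A.1 General Algebraic Perspective

We say that a splitting (5) has *sweep cost* $s\ge M+m$ if the following hold.

- A product of $U$, $V$, $U^\top$ or $V^\top$ with a vector costs $O(s)$.
- If the entries of $z$ are revealed in the order $z_1,\dots,z_M$, each $(Lz)_i$ can be returned before $z_i$ is revealed, at total cost $O(s)$. The same holds for $L^\top$ in the reverse order.

We work with $\Omega=\Lambda^{-1}$, which will later allow zero weights.

**Lemma 1**
*Let a matrix $G$ have a splitting of order $m\ge1$ and sweep cost $s$. Let $\Omega$ be diagonal with $I+\Omega G$ invertible. Put $H=(I+\Omega L)^{-1}\Omega$ and $S=I+V^\top HU$. Then $\det S=\det(I+\Omega G)$ and*

$$(I+\Omega G)^{-1}=(I-HUS^{-1}V^\top)(I+\Omega L)^{-1}. \tag{8}$$

*A product of $H$ or $H^\top$ with a vector costs $O(s)$. A product of $(I+\Omega G)^{-1}\Omega$ with a vector costs $O(ms)$.*

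*Proof.* We have $I+\Omega G=(I+\Omega L)(I+HUV^\top)$. The first factor is unit lower triangular. The second has determinant $\det S$ by Sylvester's identity, and direct multiplication shows that its inverse is $I-HUS^{-1}V^\top$. This proves the determinant formula and (8).

The vector $z=Hb$ satisfies $z_i=\Omega_{ii}(b_i-(Lz)_i)$, so one forward sweep computes it. Since $H^\top=(I+\Omega L^\top)^{-1}\Omega$, one backward sweep computes $H^\top b$. Products with $S$ and $S^\top$ therefore cost $O(s)$.

By (8), it remains to solve one system $Sy=b'$. Apply conjugate gradients to $S^\top Sy=S^\top b'$. On a positive definite system of dimension $m$, this method reaches the exact solution in at most $m$ steps (Hestenes and Stiefel, 1952). Each step uses one matrix-vector product, $O(m)$ further operations and a fixed number of stored vectors. The total is $O(ms)$. $\square$

The invertibility assumption holds whenever $G$ is positive semidefinite and $\Omega\ge0$, because then $\det(I+\Omega G)=\det(I+\Omega^{1/2}G\Omega^{1/2})\ge1$. For $\Omega=\Lambda^{-1}$ we have $H=(\Lambda+L)^{-1}$ and $(I+\Omega G)^{-1}\Omega=(G+\Lambda)^{-1}$. Thus (8) implies (6).

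Once $\beta$ is known, (3) gives

$$\hat g(x)=1+\psi(x)^\top\Big(B\sum_j\beta_j\psi(x_j)+J\sum_{j:\,x_j<x}\beta_j\psi(x_j)\Big). \tag{9}$$

Cumulative sums evaluate this at all $N$ dates in $O(N)$ operations.

### A.2 Proof of Theorem 1

Each security occurs at most once in each run. If security $i$ pays the amount $\gamma$ at date $x$ in run $a$, put $\varepsilon_{ia}=\gamma\psi(x)$. Otherwise put $\varepsilon_{ia}=0$.

Let $V$ have rows $(\varepsilon_{i1}^\top,\dots,\varepsilon_{iw}^\top)$. Let $\boldsymbol B$ have blocks $\boldsymbol B_{ab}=B$ for $a\le b$ and $\boldsymbol B_{ab}=B^\top$ for $a>b$. Set $U=V\boldsymbol B$ and $F=UV^\top$.

Let $i\le j$. Take a payment of $i$ at date $x$ in run $a$, and a payment of $j$ at date $y$ in run $b$. If $a\le b$, then $x\le y$; for $a=b$ this uses $i\le j$. If $a>b$, then $x\ge y$. In both cases $k(x,y)=\psi(x)^\top\boldsymbol B_{ab}\psi(y)$. Summing over payments gives $G_{ij}=F_{ij}$.

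Hence $L=G-F$ is strictly lower triangular, and we have a splitting of order $dw\le4w$. For $j<i$, the symmetry of $G$ gives $L_{ij}=F_{ji}-F_{ij}$. The matrix $\boldsymbol B^\top-\boldsymbol B$ is block diagonal with blocks $J$, so

$$L_{ij}=1_{\{j<i\}}\sum_{a=1}^w\varepsilon_{ia}^\top J\varepsilon_{ja}. \tag{10}$$

To sweep, maintain the $w$ vectors $\sum_{j<i}z_j\varepsilon_{ja}$. Step $i$ reads and updates only those for runs in which security $i$ pays, so a sweep costs $O(Z)$. The backward sweep is analogous. Products with $V$ and $V^\top$ cost $O(Z)$. Products with $\boldsymbol B$ and $\boldsymbol B^\top$ cost $O(w)$ by cumulative sums.

Since $M,N,w\le Z$, the sweep cost is $O(Z)$. Lemma 1, the identity $\beta=C^\top q$ and (9) finish the proof. $\square$

### A.3 Proof of Theorem 2

*Step 1: the entries of $G$.* Put $\xi_i=\psi(\varphi_i)$ and $R_a=R^{a-1}$. By (4), $\psi(x_{ia})=R_a\xi_i$. Define

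$$\varepsilon_{ia}=\big(c_i1_{\{a\le n_i\}}+f_i1_{\{a=n_i\}}\big)R_a\xi_i,\qquad \mu_i=\sum_a\varepsilon_{ia},\qquad \eta_i=c_i\xi_i.$$

We have $x_{jb}<x_{ia}$ exactly when $b<a$, or when $b=a$ and $\varphi_j<\varphi_i$. So (3) yields

$$G_{ij}=G^0_{ij}+1_{\{\varphi_j<\varphi_i\}}G^1_{ij}, \tag{11}$$

where

$$G^0_{ij}=\mu_i^\top B\mu_j+\sum_a\sum_{b<a}\varepsilon_{ia}^\top J\varepsilon_{jb},\qquad G^1_{ij}=\sum_a\varepsilon_{ia}^\top J\varepsilon_{ja}.$$

With $A_0=0$, tabulate the $d\times d$ matrices $R_a$ and

$$A_a=\sum_{b=1}^aR_b,\qquad W_a=\sum_{b=1}^aR_b^\top JA_{b-1},\qquad X_a=\sum_{b=1}^aR_b^\top JR_b$$

for $a\le n$. This costs $O(n)$. The following vectors then cost $O(1)$ per bond:

$$\begin{aligned}
\mu_i&=A_{n_i}\eta_i+f_iR_{n_i}\xi_i,\\
\sigma_i^\top&:=\sum_a\varepsilon_{ia}^\top JA_{a-1}=\eta_i^\top W_{n_i}+f_i\xi_i^\top R_{n_i}^\top JA_{n_i-1},\\
\tau_i^\top&:=\sum_a\varepsilon_{ia}^\top JR_a=\eta_i^\top X_{n_i}+f_i\xi_i^\top R_{n_i}^\top JR_{n_i}.
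\end{aligned}$$

The sum $\sum_{b<a}\varepsilon_{jb}$ equals $A_{a-1}\eta_j$ if $a\le n_j$, and $\mu_j$ if $a>n_j$. Therefore

$$G^0_{ij}=\mu_i^\top B\mu_j+\sigma_i^\top\eta_j\qquad\text{if }n_i\le n_j. \tag{12}$$

If $n_i>n_j$, the terms with $a\le n_j$ contribute $\eta_i^\top W_{n_j}\eta_j$ to the double sum. The remaining terms contribute $(\mu_i-A_{n_j}\eta_i)^\top J\mu_j$. Since $B+J=B^\top$,

$$G^0_{ij}=\mu_i^\top B^\top\mu_j-\eta_i^\top A_{n_j}^\top J\mu_j+\eta_i^\top W_{n_j}\eta_j\qquad\text{if }n_i>n_j. \tag{13}$$

Finally, $\varepsilon_{ja}=R_a\eta_j$ for $a<n_j$, so

$$G^1_{ij}=\tau_i^\top\eta_j\qquad\text{if }n_i<n_j. \tag{14}$$

*Step 2: a common form for both numberings.* Define vectors in $\mathbb R^{2d}$ by

$$u_i=\begin{pmatrix}B^\top\mu_i\\ \sigma_i\end{pmatrix},\qquad v_i=\begin{pmatrix}\mu_i\\ \eta_i\end{pmatrix}.$$

We construct labels $t_i\in\{1,\dots,r\}$, vectors $\tilde u_i$ and matrices $Q_1,\dots,Q_r$ such that the matrix

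$$F_{ij}=\begin{cases}u_i^\top v_j,&t_i\le t_j,\\ \tilde u_i^\top Q_{t_j}v_j,&t_i>t_j,\end{cases} \tag{15}$$

satisfies $F_{ij}=G_{ij}$ for all $i\le j$.

If $n\le p$, the bonds are numbered by offset. Take

$$t_i=n_i,\qquad \tilde u_i=v_i,\qquad Q_t=\begin{pmatrix}B^\top&0\\-A_t^\top J&W_t\end{pmatrix}.$$

Then $F=G^0$ by (12) and (13). The indicator in (11) vanishes for $i\le j$, which proves the claim.

If $p<n$, the bonds are numbered by maturity. Let $t_i$ be the rank of $\varphi_i$ among the distinct offsets, and take

$$\tilde u_i=\begin{pmatrix}B^\top\mu_i\\ \sigma_i+\tau_i\end{pmatrix},\qquad Q_t=I.$$

For $i\le j$ we have $n_i\le n_j$, so (12) applies. If also $t_i>t_j$, then $\varphi_i>\varphi_j$, and the maturity order forces $n_i<n_j$. So (14) applies whenever the indicator in (11) is nonzero, and the claim follows again.

*Step 3: the splitting.* Let $U$ and $V$ consist of $r$ column blocks of width $2d$. Row $j$ of $V$ contains $v_j^\top$ in block $t_j$ and zeros elsewhere. Row $i$ of $U$ contains $u_i^\top$ in each block $t\ge t_i$, and $\tilde u_i^\top Q_t$ in each block $t<t_i$. Then $F=UV^\top$, and $L=G-F$ gives a splitting of order $2dr\le8r$.

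We never store $U$ or $V$. For $y=(y_1,\dots,y_r)$ with blocks in $\mathbb R^{2d}$, and for $z\in\mathbb R^M$,

$$(Uy)_i=u_i^\top\sum_{t\ge t_i}y_t+\tilde u_i^\top\sum_{t<t_i}Q_ty_t,\qquad (U^\top z)_t=\sum_{i:\,t_i\le t}z_iu_i+Q_t^\top\sum_{i:\,t_i>t}z_i\tilde u_i.$$

By cumulative sums, these products cost $O(M+r)$, which is $O(M)$ because $r\le p\le M$. The matrix $V$ has $O(M)$ nonzero entries, so products with $V$ and $V^\top$ also cost $O(M)$.

*Step 4: the sweep.* For $j<i$ we have $L_{ij}=F_{ji}-F_{ij}$. By (15),

$$\begin{aligned}
(Lz)_i={}&v_i^\top\sum_{j<i,\;t_j\le t_i}z_ju_j+(Q_{t_i}v_i)^\top\sum_{j<i,\;t_j>t_i}z_j\tilde u_j\\
&-u_i^\top\sum_{j<i,\;t_j\ge t_i}z_jv_j-\tilde u_i^\top\sum_{j<i,\;t_j<t_i}z_jQ_{t_j}v_j.
\end{aligned} \tag{16}$$

Keep a balanced binary tree whose leaves are the labels $1,\dots,r$. Each node stores the sum of $z_j(u_j,\tilde u_j,v_j,Q_{t_j}v_j)$ over the revealed indices $j$ whose label lies below that node.

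Any interval of labels is a disjoint union of $O(\log2r)$ subtrees, so evaluating (16) costs $O(\log2r)$. Revealing $z_i$ changes one path from a leaf to the root, at the same cost. The entry $(L^\top z)_i$ is the negative of (16) with $j>i$ in place of $j<i$, so the same tree handles the backward sweep.

The sweep cost is therefore $O(M\log2r)$. Since $(C\mathbf 1)_i=n_ic_i+f_i$, Lemma 1 gives $q$ within the stated time and memory.

*Step 5: the curve.* All cash flow dates lie on the grid of $np$ points $\varphi+(a-1)\Delta$, where $\varphi$ is an offset and $a\le n$. The coefficient at such a point is

$$\sum_{i:\,\varphi_i=\varphi,\;n_i\ge a}c_iq_i+\sum_{i:\,\varphi_i=\varphi,\;n_i=a}f_iq_i.$$

Accumulate the terms in cells indexed by $(\varphi_i,n_i)$, and take backward cumulative sums in $a$. This gives all coefficients in $O(M+np)$ operations. Formula (9) then gives $\hat g$ on the grid in $O(np)$. $\square$

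### A.4 The Sign of the Triangular Part

Put $\chi(x,y)=\psi(x)^\top J\psi(y)=\psi(y)^\top B\psi(x)-\psi(x)^\top B\psi(y)$.

**Lemma 2**
*For each of the five kernels, $\chi$ is nonzero and of constant sign on $\{0\le y<x\}$. In case (iii), $0<\chi(x,y)\le(x-y)^3/6$ on this set.*

*Proof.* Let $z=x-y>0$. Subtracting the formulas of Section 2.1 gives the following values of $\chi(x,y)$:

$$\begin{aligned}
&\text{(i)}\quad \frac{\sinh\rho z-\rho z}{\delta\rho},\qquad
\text{(ii)}\quad -z,\qquad
\text{(iii)}\quad \int_y^x(x-t)(t-y)e^{-\alpha t}\,dt,\\
&\text{(iv)}\quad \frac2\delta e^{-\alpha(x+y)/2}\Big(\frac{\sinh(\sqrt D\,z/2)}{\sqrt D}-\frac{\sinh(\alpha z/2)}{\alpha}\Big),\qquad
\text{(v)}\quad \frac{e^{-\alpha x}-e^{-\alpha y}}{\alpha}.
\end{aligned}$$

Expression (iv) is positive because $\sqrt D>\alpha$ and $\sinh(t)/t$ increases for $t>0$. The other signs are evident. The bound in (iii) follows from $e^{-\alpha t}\le1$. $\square$

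### A.5 Proof of Theorem 3

(i) Let $E$ consist of the unit vectors of the $M_1$ exactly priced bonds. Write

$$G+\Lambda=(G-EE^\top)+(\Lambda+EE^\top).$$

The second term is diagonal with positive diagonal entries. The first has the splitting $L+[U,-E][V,E]^\top$, of order at most $8r+M_1$ and sweep cost $O(M\log2r)$. Apply Lemma 1 with $\Omega=(\Lambda+EE^\top)^{-1}$.

(ii) We use the recursion of Foreman-Mackey et al. (2017) and Andersen and Chen (2020). Let $U_i$ and $V_i$ be the rows of $U$ and $V$, so that $G_{ij}=U_iV_j^\top$ for $i\le j$. Starting from $\Pi_0=0$, define

$$\pi_i=U_iV_i^\top+\Lambda_{ii}-V_i\Pi_{i-1}V_i^\top,\qquad y_i=\frac{U_i^\top-\Pi_{i-1}V_i^\top}{\pi_i},\qquad \Pi_i=\Pi_{i-1}+\pi_iy_iy_i^\top.$$

By induction, the first $i-1$ steps of Gaussian elimination on $G+\Lambda$ subtract $V_j\Pi_{i-1}V_l^\top$ from entry $(j,l)$ for $j,l\ge i$. So the $i$th pivot is $\pi_i$, which is positive, and the multipliers are $V_jy_i$ for $j>i$. The recursion costs $O(Mr^2)$. The two triangular solves cost $O(Mr)$ by running sums.

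(iii) Here $p=M$. If $n>M$, then $r=M$ and part (i) suffices. Otherwise the bonds are numbered by offset, and $L_{i,i-1}=G^1_{i,i-1}$. This entry is a combination of the values $\chi(x_{ia},x_{i-1,a})$ with nonnegative coefficients, and the coefficient for $a=1$ is positive. By Lemma 2 it is nonzero. By (15) it costs $O(1)$ to compute.

Let $T=L+e_1e_M^\top$, where $e_i$ is the $i$th unit vector. The system $Tz=b$ is equivalent to

$$z_M=b_1,\qquad z_{i-1}=\frac{b_i-\sum_{j\le i-2}L_{ij}z_j}{L_{i,i-1}},\quad i=2,\dots,M.$$

Hence $T$ is invertible. The tree of Step 4, with each insertion delayed by one step, solves this system in $O(M\log2r)$ operations. Systems with $T^\top$ are solved likewise in the reverse order.

Now $G=T+\bar U\bar V^\top$ with $\bar U=[U,-e_1]$ and $\bar V=[V,e_M]$. As in Lemma 1, the matrix $\bar S=I+\bar V^\top T^{-1}\bar U$ is invertible, and

$$G^{-1}=T^{-1}-T^{-1}\bar U\bar S^{-1}\bar V^\top T^{-1}.$$

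Conjugate gradients on $\bar S^\top\bar S$ need at most $8r+1$ steps, each of cost $O(M\log2r)$. $\square$

### A.6 Proof of Theorem 4

The determinant identity follows from Lemma 1. Let $s$ be the sweep cost. Form $S$ column by column in $O(ms)$ operations, and compute $S^{-1}$ and $\det S$ in $O(m^3)$. Together with $(P-C\mathbf 1)^\top q$, this gives the log-likelihood.

Next, $\Gamma=G(I+\Omega G)^{-1}$. Put $Y=(I+\Omega L)^{-1}=I-HL$. Using (8) and $V^\top HU=S-I$, we obtain

$$\Gamma=(L+UV^\top)(I-HUS^{-1}V^\top)Y=LY+(I-LH)US^{-1}V^\top Y. \tag{17}$$

The matrix $LY$ is strictly lower triangular, so it does not contribute to the diagonal. The $M\times m$ matrices $(I-LH)US^{-1}$ and $Y^\top V$ cost $O(s)$ per column. The inner products of their corresponding rows give all $\Gamma_{ii}$ in $O(Mm)$ further operations.

The leave-one-out error of security $i$ equals $q_i/[(G+\Lambda)^{-1}]_{ii}$ (Rasmussen and Williams, 2006, Equation (5.12)). Since $(G+\Lambda)^{-1}=\Omega-\Omega\Gamma\Omega$, all these errors follow in $O(M)$ operations.

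For the last claim, add a zero-coupon bond with unit principal and weight zero at each of the $M'$ maturities. The enlarged market is again level-coupon, with the same $n$. In it, the matrix

$$(I+\Omega G)^{-1}\Omega=\Omega^{1/2}(I+\Omega^{1/2}G\Omega^{1/2})^{-1}\Omega^{1/2}$$

is the original $(G+\Lambda)^{-1}$ padded with zeros. So

$$G(I+\Omega G)^{-1}=G-G(I+\Omega G)^{-1}\Omega G$$

is the covariance of all $M+M'$ fundamental values given the original prices. Lemma 1 and (17) allow zero weights, and they give its diagonal at the stated cost. $\square$

### A.7 Proof of Theorem 5

Fix $h$ distinct offsets in $(0,\Delta)$. For each offset and each $a\le n$, take one bond with that offset and $n_i=a$. We call the $h$ bonds with $n_i=a$ *cohort* $a$. Each $G_{ij}$ is bilinear in $(c_i,f_i)$ and $(c_j,f_j)$.

Divide the bonds into sets $\mathcal I$ and $\mathcal J$ of size $M/2$. We first show that the block $G_{\mathcal I\mathcal J}$ has rank at least $n/4-4$ for some choice of the amounts.

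*Case 1: one cohort lies in $\mathcal I$ and another lies in $\mathcal J$.* Set all $c_i=1$ and $f_i=0$. Consider the $h\times h$ block between these two cohorts, both ordered by offset.

In (11), the term $G^0_{ij}$ is a fixed bilinear form in $\xi_i$ and $\xi_j$, so it has rank at most $4$. The other term is strictly lower triangular. Its entries below the diagonal are nonempty sums of values $\chi(x,y)$ with $y<x$, which are nonzero by Lemma 2. It therefore has rank $h-1$. The block has rank at least $h-5\ge n/4-4$.

*Case 2: one of the sets, say $\mathcal I$, contains no whole cohort.* The set $\mathcal I$ meets at least $n/2$ cohorts, and each of them also meets $\mathcal J$. In each such cohort $a$, choose the maturity $z_a$ of a bond in $\mathcal I$ and the maturity $y_a$ of a bond in $\mathcal J$. At least $n/4$ of these pairs are ordered in the same way. Keep only those. Transposing if necessary, assume that $y_a<z_a$.

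Set all $c_i=0$ and $f_i=1$. By (3), the corresponding submatrix has entries

$$k(z_a,y_b)=\psi(z_a)^\top B\psi(y_b)+1_{\{b\le a\}}\chi(z_a,y_b).$$

The first term has rank at most $4$. The second is triangular with nonzero diagonal. Hence the rank is at least $n/4-4$.

Thus, for each division, the amounts for which the rank bound fails lie in the zero set of a nonzero polynomial. There are finitely many divisions, so some choice with all $c_i,f_i>0$ satisfies every rank bound. Dividing the cash flows of bond $i$ by $f_i$ makes its principal one and preserves all these ranks.

Since $k$ is continuous, nonzero minors stay nonzero under a small change of the offsets. We use such a change to make all $M$ offsets distinct. Then $p=M$ and $r=n$. All payment dates are now distinct, so

$$N=h\sum_{a=1}^na=M(n+1)/2.$$

Finally, the block in part (ii) lies above the diagonal, where $G=UV^\top$ for any splitting. Its rank is therefore at most the order of the splitting. $\square$

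### A.8 Growth in the Triangular Step

Write $\tilde L=\Omega^{1/2}L\Omega^{1/2}$, so that $H=\Omega^{1/2}(I+\tilde L)^{-1}\Omega^{1/2}$. Let $C_i$ be the $i$th row of $C$.

**Lemma 3**
*Let $\delta=0$. Assume that the weights are finite, the dates have the form (7), and the securities are numbered by offset. Let $L$ be given by (10), with the periods as runs. Then*

$$\|(I+\tilde L)^{-1}\|_2\le\exp(4\kappa^{1/4}),\qquad \kappa=\frac{\Delta^3}{6\lambda}\sum_{i=1}^M\omega_i\|C_i\|_2^2.$$

*Proof.* Put $\zeta_i=\Omega_{ii}^{1/2}\|C_i\|_2$. By (10), Lemma 2 and the Cauchy–Schwarz inequality,

$$|\tilde L_{ij}|\le\zeta_i\zeta_j(\varphi_i-\varphi_j)^3/6\qquad\text{for }j<i.$$

For $\nu\ge1$, an entry of $\tilde L^\nu$ is a sum over increasing chains with $\nu-1$ intermediate indices. The $\nu$ offset gaps along a chain sum to at most $\Delta$, so their product is at most $(\Delta/\nu)^\nu$. Hence

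$$|(\tilde L^\nu)_{ij}|\le\zeta_i\zeta_j\,\frac{(\sum_l\zeta_l^2)^{\nu-1}}{(\nu-1)!}\,\frac{\Delta^{3\nu}}{6^\nu\nu^{3\nu}}.$$

Taking Frobenius norms and using $\nu!\le\nu^{\nu-1}$ gives $\|\tilde L^\nu\|_2\le\kappa^\nu/(\nu!)^4$. Since $\tilde L$ is nilpotent, the Neumann series yields

$$\|(I+\tilde L)^{-1}\|_2\le\sum_{\nu\ge0}\frac{\kappa^\nu}{(\nu!)^4}\le\Big(\sum_{\nu\ge0}\frac{\kappa^{\nu/4}}{\nu!}\Big)^4=\exp(4\kappa^{1/4}).\qquad\square$$

The duration weights of FPY contain a factor $1/M$. For these weights, $\kappa$ is an average over the securities, and it stays bounded as $M$ grows if $\lambda$ is fixed and the averaged terms are bounded.
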